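\documentclass[aps,pre,twocolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb,times}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{Non-diagonalizability of optimally synchronizable networks is minimized by spanning trees}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A network of identical oscillators is optimally synchronizable when all but one of the eigenvalues of its coupling matrix equal the same positive number. Unless some node drives all the others, such a matrix is known to be non-diagonalizable. We determine how small its Jordan blocks can be made on any given topology. We prove that every optimal network, even one with feedback loops or negative weights, contains an oriented spanning tree that, weighted uniformly, has the same eigenvalues and has Jordan blocks no larger in the dominance order. On a connected undirected topology, the least possible size of the largest block is therefore the radius, and the least possible number of missing eigenvectors is one less than the connected domination number. For every oscillator model and at all times, the same tree expands volumes of linearized synchronization errors no more than the original network does, up to a factor that depends only on that network and on the dimension of the oscillators. For nearly optimal diagonalizable networks with nonnegative weights, we also bound all singular values of the eigenvector matrix, sharply up to factors that depend only on the number of nodes.
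\end{abstract}

\maketitle

Much of what is known about synchronization in complex networks rests on the master stability analysis of Pecora and Carroll~\cite{PC}, in which the network enters through the eigenvalues of its coupling matrix. These eigenvalues can be moved a long way by giving weights and directions to the links~\cite{weights}. Nishikawa and Motter~\cite{NM,NM2} found the limit of this approach: the range of stable coupling strengths is widest when the nonzero eigenvalues coincide, and oriented spanning trees reach this optimum on every connected topology. They also showed that it has a price, since an optimal coupling matrix cannot be diagonalized unless some node is linked to all the others. The best spectra for a fixed number of unweighted links have since been studied as well~\cite{NM3,LUL}.

Optimal networks share the same eigenvalues, but they do not behave alike. Experiments have shown that their approach to synchrony depends on the degeneracy of the eigenvectors~\cite{Ravoori}, and the roles of Jordan block size and non-normality have been examined numerically~\cite{FS,Muolo,FB}. For a prescribed topology, the strongest rigorous result we know of is due to Dieci, Elia, and Pugliese~\cite{DEP}. They classified the optimal networks with nonnegative weights on a chain, and proved that an optimal $n\times n$ coupling matrix of bandwidth $b$ has a Jordan block of size at least $\lceil (n-1)/(2b)\rceil$, or $\lceil n/(2b)\rceil$ if it has no zero row. This leaves the general question: \textit{On an arbitrary topology, how close to diagonalizable can an optimal network be?} We ask this for the whole list of Jordan blocks, and not only for the largest one.

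The difficulty is that optimal networks need not be hierarchical. They are the solutions of a system of polynomial equations in the weights, and already on four nodes there are strongly connected solutions that are not globally coupled~\cite{DEP}. Negative weights enlarge the family further. One might expect that finely tuned feedback could cancel the couplings between perturbation modes and so break up the Jordan blocks.

Here we show that such tuning never does better than a tree. Every optimal network contains an \emph{oriented spanning tree} for which, simultaneously for all $j$, the $j$ largest Jordan blocks have total size no greater than in the network itself. The minimal Jordan structures on any topology can thus be read off from its spanning trees. The non-diagonalizability theorem of Ref.~\cite{NM} and the two bounds of Ref.~\cite{DEP} are special cases. We then show that this ordering of Jordan structures is equivalent to an ordering of the linearized transients, up to constant factors, over all oscillator models. Finally, for nonnegative weights, we show that the obstruction persists when the eigenvalues are only nearly equal, and that the same trees give its exact order.

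Consider $n\ge2$ identical oscillators with states $\mathbf{x}_i\in\mathbb{R}^m$, governed by
\begin{equation}
\dot{\mathbf{x}}_i=\mathbf{F}(\mathbf{x}_i)-\sigma\sum_{j=1}^n L_{ij}\mathbf{H}(\mathbf{x}_j),
\label{eq:model}
\end{equation}
where $\mathbf{F}$ and $\mathbf{H}$ are continuously differentiable. The real coupling matrix $L$ satisfies $L\one=0$, where $\one=(1,\ldots,1)^T$, and we identify the network with $L$. For $i\ne j$, the link $j\to i$ has weight $-L_{ij}$ and is called \emph{active} if this weight is nonzero. Weights may have either sign unless we say otherwise. A \emph{topology} is a set of links that are allowed to be active. It is undirected if every allowed link is also allowed in the reverse direction, as in Ref.~\cite{NM}; the two weights are still independent. We call $L$ \emph{optimal} if its eigenvalues satisfy
\begin{equation}
\lambda_1=0,\qquad \lambda_2=\cdots=\lambda_n=\lambda>0.
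\label{eq:opt}
\end{equation}
This is the condition for maximum synchronizability found in Refs.~\cite{NM,NM2}.

To measure non-diagonalizability, suppose that zero is an algebraically simple eigenvalue of $L$, and let $\nu_1\ge\nu_2\ge\cdots$ be the sizes of the Jordan blocks of the nonzero eigenvalues. Define the \emph{defects}
\begin{equation}
d_k(L)=\sum_i\max(\nu_i-k,0),\qquad k=0,1,2,\ldots
\label{eq:defect}
\end{equation}
Then $L$ has exactly $n-d_1$ independent eigenvectors, and $\nu_1$ is the least $k$ with $d_k=0$. For two networks of the same size, the inequalities $d_k(L')\le d_k(L)$ for all $k$ are a standard equivalent form of the \emph{dominance order}, $\nu_1'+\cdots+\nu_j'\le\nu_1+\cdots+\nu_j$ for all $j$. If $L$ is optimal, its Jordan form shows that $\rank(I-L/\lambda)^k=1+d_k(L)$.

The defects of a tree are easy to find. In an oriented spanning tree $T$, the root receives no link, every other node receives one link from its parent, and all nodes can be reached from the root. The \emph{height} $h(v)$ is the number of links in the longest directed path of $T$ starting at $v$. Let
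\begin{equation}
t_k(T)=\#\{v\ne\text{root}:\ h(v)\ge k\}.
\end{equation}
The \emph{depth} of $T$ is the height of its root, which is also the least $k$ with $t_k=0$. Let $L_T$ be the network with weight $\lambda$ on each link of $T$. It is triangular when ancestors are listed before descendants, and hence optimal. The matrix $(I-L_T/\lambda)^k$ replaces the value at each node by the value at its $k$th ancestor, the root counting as its own parent. Its rank is the number of distinct $k$th ancestors, which is $1+t_k(T)$. Thus
\begin{equation}
d_k(L_T)=t_k(T),
\label{eq:tree}
\end{equation}
an instance of the known Jordan form of the matrix of a map on a finite set~\cite{CT}.

We can now state the main result. Let $\pi$ be the left null vector of $L$, normalized by $\pi^T\one=1$.

\medskip
\noindent(A) \textit{Let $L$ be an optimal network with weights of any sign, and let $o$ be any node with $\pi_o\neq0$. Then there is an oriented spanning tree $T$, rooted at $o$ and made of active links of $L$, such that}
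\begin{equation}
d_k(L_T)\le d_k(L)\qquad\text{\textit{for all }}k\ge0.
\label{eq:A}
\end{equation}

We prove a more general inequality, assuming only that zero is an algebraically simple eigenvalue of $L$. Let $z_1,\ldots,z_g$ be the distinct nonzero eigenvalues, continue the list periodically by $z_{k+g}=z_k$, and set
\begin{equation}
P_k=I-L/z_k,\qquad Q_k=P_1\cdots P_k,\qquad Q_0=I.
\end{equation}
These matrices commute and fix $\one$. We claim that for any $o$ with $\pi_o\ne0$ there is an oriented spanning tree $T$ of active links, rooted at $o$, with
\begin{equation}
1+t_k(T)\le\rank Q_k\qquad\text{for all }k\ge0.
\label{eq:key}
\end{equation}
For an optimal network $Q_k=(I-L/\lambda)^k$, so Eqs.~\eqref{eq:tree} and \eqref{eq:key} give (A).

Let $K=g(n-1)$. The matrix $Q_K$ annihilates the generalized eigenspaces of all nonzero eigenvalues, so $Q_K=\one\pi^T$. Working downward from $k=K$, we construct sets of nodes
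\[
\{o\}=S_K\subseteq S_{K-1}\subseteq\cdots\subseteq S_0
\]
with three properties: ({\it i}) the columns of $Q_k$ indexed by $S_k$ are linearly independent over $\mathbb{C}$, ({\it ii}) their span contains $\one$, and ({\it iii}) for $k<K$, each node of $S_k\setminus S_{k+1}$ receives an active link from a node of $S_{k+1}$. Column $o$ of $Q_K$ is $\pi_o\one\ne0$, so these properties hold for $k=K$.

Suppose that $S_{k+1}$ has been constructed. Let $U$ consist of $S_{k+1}$ and all nodes that receive an active link from it. By ({\it ii}), there is a vector $x$ supported in $S_{k+1}$ with
\begin{equation}
\one=Q_{k+1}x=Q_k(P_{k+1}x).
\end{equation}
Since $P_{k+1}x$ is supported in $U$, the span of the columns of $Q_k$ indexed by $U$ contains $\one$. Next we use the factorization in the other order, $Q_{k+1}=P_{k+1}Q_k$. It shows that the columns of $Q_k$ indexed by $S_{k+1}$ are independent, because their images under $P_{k+1}$ are independent by ({\it i}). We can therefore complete them, using further columns indexed by $U$, to a basis of that span. The index set $S_k$ of this basis satisfies $S_{k+1}\subseteq S_k\subseteq U$ and has properties ({\it i})--({\it iii}).

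At the last step $Q_0=I$, and ({\it ii}) forces $S_0$ to contain every node. Define the level of $v$ as the largest $k\le K$ with $v\in S_k$. By ({\it iii}), each $v\ne o$ receives an active link from a node of strictly higher level, and we choose one such node as its parent. Following parents always leads to $o$, so the chosen links form an oriented spanning tree $T$. Levels decrease strictly along its directed paths, so $h(v)$ is at most the level of $v$. Hence $S_k$ contains the root and all nodes counted by $t_k(T)$, and ({\it i}) gives
\[
1+t_k(T)\le|S_k|\le\rank Q_k\qquad(k\le K).
\]
For $k>K$ we have $t_k(T)=0$ and $Q_k\ne0$. This proves Eq.~\eqref{eq:key}, and with it (A).

Since every $L_T$ is itself optimal, (A) says that any quantity that is nondecreasing in the defects is minimized, over all optimal networks on a given directed or undirected topology, by a uniformly weighted tree. Two such minima are classical graph invariants. The \emph{radius} $r$ of a connected undirected topology is the least number such that some node is within distance $r$ of all nodes. The \emph{connected domination number} $\gamma$ is the least size of a connected set of nodes that contains a neighbor of every node outside it.

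\medskip
\noindent(B) \textit{Among the optimal networks on a connected undirected topology, with or without negative weights,}
\begin{equation}
\min\nu_1=r,\qquad \min d_1=\gamma-1.
\label{eq:B}
\end{equation}

By (A) and Eq.~\eqref{eq:tree}, these are the least depth and the least value of $t_1$ among oriented spanning trees. The depth is at least $r$, with equality for a tree of shortest paths from a central node. The root and the $t_1$ other nodes that have children form a connected dominating set, so $t_1\ge\gamma-1$. For equality, take an oriented spanning tree of a smallest connected dominating set and attach the remaining nodes to it as leaves. This proves (B).

The theorem of Ref.~\cite{NM} is the statement that $d_1\ge1$ when $\gamma\ge2$. In sparse topologies far more is true. If no node has more than $\Delta\ge2$ neighbors, summing the degrees in the tree just constructed gives $2(n-1)\le\Delta\gamma+n-\gamma$. Every optimal network then lacks at least $(n-2)/(\Delta-1)-1$ eigenvectors, a number that grows linearly with $n$. To recover the bounds of Ref.~\cite{DEP}, note that for bandwidth $b$ a tree rooted at $o$ has depth at least $\max(o-1,n-o)/b\ge(n-1)/(2b)$. If $L$ has no zero row, then $\pi$ has at least two nonzero entries, and at least one of the corresponding roots has $\max(o-1,n-o)\ge n/2$.

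It matters that a \emph{single} tree satisfies Eq.~\eqref{eq:A} for all $k$, because the two minima in (B) can be incompatible. Take $p\ge3$ and a topology with $n=4p+3$ nodes $o,a,a'$ and $u_i,v_i$ ($1\le i\le2p$). Join $o$ to each $u_i$, and $u_i$ to $v_i$. Join both $u_i$ and $v_i$ to $a$ if $i\le p$, and to $a'$ if $i>p$. The radius is two. A spanning tree of depth two must be rooted at $o$ and must use every link $u_i\to v_i$, so it has $t_1\ge2p$. By (A), every optimal network with $\nu_1=2$ lacks at least $(n-3)/2$ eigenvectors. In contrast, the tree in which $o$ drives all $u_i$, $u_1$ drives $a$, $u_{2p}$ drives $a'$, and $a,a'$ drive the $v_i$ has $\nu_1=3$ and lacks only four.

The general form of Eq.~\eqref{eq:key} also gives a comparison for networks that are not optimal.

\medskip
\noindent(C) \textit{Suppose that zero is an algebraically simple eigenvalue of $L$ and that the other eigenvalues are real and positive. Then the links of some oriented spanning tree of active links can be given positive weights so that the resulting network $L'$ has all its eigenvalues among those of $L$, and $d_k(L')\le d_k(L)$ for all $k$.}

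\medskip
Take the tree in Eq.~\eqref{eq:key} and give the link into $v$ the weight $z_{h(v)+1}$. By triangularity, the nonzero eigenvalues of $L'$ are these weights. Form $P_k'$ and $Q_k'$ from $L'$ with the same sequence $z_k$, and let $e_v$ denote a coordinate vector. For a nonroot node $v$, the vector $P'_{h(v)+1}e_v$ is a combination of the vectors $e_u$ of the children of $v$, all of which have smaller height. Induction on the height gives $Q_k'e_v=0$ whenever $k>h(v)$. Hence $\rank Q_k'\le1+t_k(T)\le\rank Q_k$ for all $k$. Since $\rank Q_{gk}=1+d_k(L)$ and $\rank Q'_{gk}=1+d_k(L')$, this proves (C). In particular, the eigenvalues of $L'$ meet the master stability condition whenever those of $L$ do, whatever the shape of the stability region. The multiplicities, however, cannot always be preserved~\cite{HS}.

We now turn to the dynamics. Let $\mathbf{s}(t)$ be a solution of $\dot{\mathbf{x}}=\mathbf{F}(\mathbf{x})$. Because $L\one=0$, the matrix $L$ acts on the differences $x_i-x_n$ ($i<n$) through an $(n-1)\times(n-1)$ matrix $\bar L$. For an optimal network $\bar L=\lambda I+N$, where $N$ is nilpotent and $\rank N^k=d_k(L)$. Linearizing Eq.~\eqref{eq:model} about $\mathbf{s}$, the synchronization errors $\mathbf{x}_i-\mathbf{x}_n$ evolve with the fundamental matrix $\Phi_L(t)$ defined by $\Phi_L(0)=I$ and
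\begin{equation}
\dot\Phi_L=[I\otimes D\mathbf{F}(\mathbf{s})-\sigma\bar L\otimes D\mathbf{H}(\mathbf{s})]\,\Phi_L.
\label{eq:var}
\end{equation}
Write $s_1\ge s_2\ge\cdots$ for the singular values of a matrix, and let $V_j(L,t)=s_1\cdots s_j$ for the matrix $\Phi_L(t)$. Thus $V_1$ is the largest amplification of an error at time $t$, and $V_j$ is the largest expansion of a $j$-dimensional volume of errors.

\medskip
\noindent(D) \textit{Let $L$ and $L'$ be optimal networks with the same $n$ and $\lambda$. Then $d_k(L')\le d_k(L)$ for all $k$ if and only if for each $m$ there is a constant $C=C(L,L',m)$ such that}
\begin{equation}
V_j(L',t)\le C\,V_j(L,t)
\label{eq:D}
\end{equation}
\textit{for all $\mathbf{F}$, $\mathbf{H}$, $\mathbf{s}$, $\sigma$, $t$, and $1\le j\le m(n-1)$. In particular, Eq.~\eqref{eq:D} holds for the tree $L'=L_T$ given by \textup{(A)}.}

\medskip
To see this, define $m\times m$ matrices $R_k(t)$ by the chain of equations used for a Jordan block in Ref.~\cite{NM},
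\[
\dot R_k=[D\mathbf{F}(\mathbf{s})-\sigma\lambda D\mathbf{H}(\mathbf{s})]R_k-\sigma D\mathbf{H}(\mathbf{s})R_{k-1},
\]
with $R_{-1}=0$, $R_0(0)=I$, and $R_k(0)=0$ for $k\ge1$. Since $N^{n-1}=0$, substitution into Eq.~\eqref{eq:var} shows that
\begin{equation}
\Phi_L(t)=\sum_{k=0}^{n-2}N^k\otimes R_k(t).
\label{eq:Phi}
\end{equation}
The same formula holds for $L'$, with its nilpotent part $N'$ and the same $R_k$.

Now regard the entries of the $R_k$ as independent variables. The $j\times j$ minors of the right side of Eq.~\eqref{eq:Phi} are homogeneous polynomials of degree $j$ in these variables. Let $\mathcal{W}_j$ be their complex linear span. If $N$ is replaced by $ZNZ^{-1}$, the right side is conjugated by $Z\otimes I$, so by the Cauchy--Binet formula its minors still belong to $\mathcal{W}_j$. We use the theorem of Gerstenhaber and Hesselink~\cite{GH}: for nilpotent complex matrices of the same size, $N'$ is a limit of matrices similar to $N$ if and only if $\rank N'^k\le\rank N^k$ for all $k$. If $d_k(L')\le d_k(L)$ for all $k$, each minor formed with $N'$ is therefore a coefficientwise limit of elements of $\mathcal{W}_j$. It belongs to $\mathcal{W}_j$, since a finite-dimensional subspace is closed. Thus every $j\times j$ minor of $\Phi_{L'}(t)$ is a linear combination of those of $\Phi_L(t)$, with coefficients depending only on $L$, $L'$, $m$, and $j$. As $V_j$ is the operator norm of the matrix of $j\times j$ minors, and $j$ takes finitely many values, Eq.~\eqref{eq:D} follows.

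Conversely, suppose that $d_k(L')>d_k(L)$ for some $k$. Take $m=k+1$ and let $J$ be the nilpotent Jordan block of size $m$. For $\sigma=1$, $\mathbf{H}(\mathbf{x})=-J\mathbf{x}$, $\mathbf{F}(\mathbf{x})=-\lambda J\mathbf{x}$, and $\mathbf{s}=0$, we have $\Phi_L(t)=\exp(tN\otimes J)$. As $t\to\infty$, the matrix $t^{-k}\Phi_L(t)$ tends to $N^k\otimes J^k/k!$, which has rank $d_k(L)$, and likewise for $L'$. For $j=d_k(L')$, the quantity $t^{-kj}V_j(L',t)$ thus has a positive limit, while $t^{-kj}V_j(L,t)\to0$. Hence Eq.~\eqref{eq:D} fails, and (D) is proved.

In practice the eigenvalues will not coincide exactly, and a small change of weights can make a network diagonalizable. Its eigenvectors may then be nearly dependent, which is also expected to prolong transients~\cite{NM2,DEP}. We now determine how strong this effect must be. For $0<\varepsilon<1$, we say that an invertible complex matrix $X$ with columns of unit Euclidean length \emph{decouples $L$ to accuracy $\varepsilon$} if, for some $\lambda>0$,
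\begin{equation}
X^{-1}LX=\diag\bigl(0,\lambda(I+E)\bigr),\qquad\|E\|\le\varepsilon,
\label{eq:dec}
\end{equation}
where $E$ has size $n-1$ and $\|\cdot\|$ is the operator norm. The main example is a matrix of unit eigenvectors of a diagonalizable network with $|\lambda_i/\lambda-1|\le\varepsilon$ for $i\ge2$, but $E$ need not be diagonal. For a tree $T$, let $h_1(T)\le\cdots\le h_n(T)$ list the heights of its $n-1$ nonroot nodes together with one additional zero.

\medskip
\noindent(E) \textit{There is a constant $C_n$, depending only on $n$, with the following properties for all $0<\varepsilon<1$. If $L$ has nonnegative weights and $X$ decouples it to accuracy $\varepsilon$, then some oriented spanning tree $T$ of active links satisfies}
\begin{equation}
s_j(X)\le C_n\,\varepsilon^{h_j(T)},\qquad j=1,\ldots,n.
\label{eq:upper}
\end{equation}
\textit{Conversely, every oriented spanning tree $T$ can be given positive weights so that it is diagonalizable, its nonzero eigenvalues lie in $[1,1+\varepsilon]$, and some matrix $X$ of unit eigenvectors satisfies}
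\begin{equation}
s_j(X)\ge C_n^{-1}\varepsilon^{h_j(T)},\qquad j=1,\ldots,n.
\label{eq:lower}
\end{equation}

For the first part, rescale so that $\lambda=1$, and let $G$ be the set of active links. There are finitely many possibilities for $G$, so constants may depend on it. Zero is a simple eigenvalue by Eq.~\eqref{eq:dec}, so $G$ contains an oriented spanning tree by Eq.~\eqref{eq:key}. For $0\le\delta<1$, let $\mathcal{L}_\delta$ be the set of networks $M$ on the topology $G$, with nonnegative weights, for which all eigenvalues of $\bar M$ lie in the disk $|z-1|\le\delta$. This set is closed. It is also bounded, because the sum of the weights equals the trace of $M$, which is at most $2n$. Consider the continuous function
\[
f(M)=\max_{T\subseteq G}\ \min_{k:\,t_k(T)\ge1}\ s_{t_k(T)}\bigl(M(I-M)^k\bigr).
\]
Every $M\in\mathcal{L}_0$ is optimal and has $\rank M(I-M)^k=d_k(M)$, so $f(M)>0$ by (A). It follows that $f\ge c$ on $\mathcal{L}_{\delta}$ for some $c>0$ and $0<\delta<1$. Otherwise there would be networks $M_i\in\mathcal{L}_{1/i}$ with $f(M_i)\to0$, and a limit point would be a zero of $f$ in $\mathcal{L}_0$.

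Since $X$ has unit columns, $\|X\|\le\sqrt n$. If $\varepsilon>\delta$, Eq.~\eqref{eq:upper} therefore holds for any tree, with constant $\sqrt n\,\delta^{-n}$. If $\varepsilon\le\delta$, then $L\in\mathcal{L}_\delta$, and we take a tree $T$ attaining $f(L)$. By Eq.~\eqref{eq:dec},
\[
L(I-L)^kX=X\diag\bigl(0,(I+E)(-E)^k\bigr),
\]
which has norm at most $2\sqrt n\,\varepsilon^k$. For any $n\times n$ matrix $B$ we have $s_q(B)\,s_{n-q+1}(X)\le\|BX\|$. Indeed, $X$ stretches a subspace of dimension $n-q+1$ by at least $s_{n-q+1}(X)$, and the image of this subspace shares a nonzero vector with a $q$-dimensional subspace that $B$ stretches by at least $s_q(B)$. Taking $B=L(I-L)^k$ and $q=t_k(T)\ge1$, we obtain
\[
s_{n-t_k(T)+1}(X)\le2\sqrt n\,\varepsilon^k/c.
\]
If $h_j(T)=k\ge1$, then $j\ge n-t_k(T)+1$, and Eq.~\eqref{eq:upper} follows. If $h_j(T)=0$, it follows from $\|X\|\le\sqrt n$.

For the second part, give the link into $v$ the weight $w_v=1+\varepsilon h(v)/n$. The eigenvalues are $0$ and the $w_v$. For each nonroot node $v$, define a vector $x^v$, supported on $v$ and its descendants, by $x^v_v=1$ and
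\begin{equation}
x^v_u=\frac{w_u}{w_u-w_v}\,x^v_{\mathrm{parent}(u)}
\label{eq:rec}
\end{equation}
for each proper descendant $u$. Direct substitution shows that it is an eigenvector with eigenvalue $w_v$. Because $1\le h(v)-h(u)\le n$, the factor in Eq.~\eqref{eq:rec} has modulus between $1/\varepsilon$ and $2n/\varepsilon$. If $u$ lies $\ell$ links below $v$, we thus have $\varepsilon^{-\ell}\le|x^v_u|\le(2n)^n\varepsilon^{-\ell}$, and so
\[
\varepsilon^{-h(v)}\le\|x^v\|\le\sqrt n\,(2n)^n\varepsilon^{-h(v)}.
\]
For nonroot nodes $u,v$, put $Y_{uv}=\varepsilon^{-h(u)}x^v_u/\|x^v\|$. The matrix $Y$ is triangular when ancestors are listed first. Its entries have modulus at most $(2n)^n$, since $h(u)+\ell\le h(v)$, and its diagonal entries are at least $n^{-1/2}(2n)^{-n}$. Hence $\|Y\|$ and $\|Y^{-1}\|$ are bounded in terms of $n$ alone. With the root listed first and $D=\diag(\varepsilon^{h(u)})$, the matrix with columns $\one/\sqrt n$ and $x^v/\|x^v\|$ is
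\[
X=\begin{pmatrix}1&0\\ \one&I\end{pmatrix}
\begin{pmatrix}1&0\\0&D\end{pmatrix}
\begin{pmatrix}n^{-1/2}&0\\0&Y\end{pmatrix}.
\]
The outer factors and their inverses are bounded in terms of $n$, and the middle factor has singular values $\varepsilon^{h_j(T)}$. This gives Eq.~\eqref{eq:lower} and completes the proof of (E).

On a fixed connected undirected topology with nonnegative weights, it follows that at least $\gamma-1$ singular values of $X$ are $O(\varepsilon)$, and that a suitable tree keeps all the others bounded away from zero. Multiplying the bounds shows that the supremum of $|\det X|$, the volume spanned by the unit eigenvectors, has exact order $\varepsilon^{\theta}$, where $\theta$ is the least sum of nonroot heights in an oriented spanning tree. Splitting the eigenvalues thus replaces missing eigenvectors by nearly dependent ones, in a way governed by the same trees.

These results have a simple interpretation. In a tree, the nodes counted by $t_k$ are relays that must pass the signal of the root at least $k$ links further, and each contributes one unit to the defect $d_k$. In a general optimal network the relaying is shared among many routes, but the sets $S_k$ show that it can always be assigned to at most $d_k$ individual nodes besides the root. Designing the least defective optimal network is therefore a combinatorial problem. Minimizing the largest block needs only shortest paths. In contrast, deciding whether an undirected topology admits an optimal network with prescribed upper bounds on the defects is NP-complete: a tree is a certificate by (A), and a bound on $d_1$ alone is, by (B), the NP-complete connected dominating set problem~\cite{GJ}.

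Several ingredients have precedents. The identity $(I-L/\lambda)^{\nu_1}=\one\pi^T$, together with the fact that each factor carries information across only one link, is the argument of Ref.~\cite{DEP} and is familiar from finite-time consensus~\cite{HJOV}. That argument already yields the first equality in (B), but it says nothing about the smaller blocks. For symmetric matrices whose off-diagonal nonzero entries form a connected graph, a lower bound of $\gamma$ on the rank follows from results on zero forcing~\cite{ZF}; optimal networks are generally not symmetric and may have one-way links. The Jordan form for \emph{generic} weights on an acyclic graph is described by path coverings~\cite{Gansner}, and lies at the opposite end of the dominance order. What is new in (A) is the nested choice of bases, which produces one tree controlling all defects at once, with no assumption on loops, symmetry, or signs.

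Some questions remain. We have identified the minimal Jordan structures on each topology, but not all those that occur. The constant in (D) depends on the network, which is consistent with the observation that matrices with the same Jordan form can have transients of different sizes~\cite{FB}, and we make no claim about nonlinear basins of attraction. The constant in Eq.~\eqref{eq:upper} comes from compactness, which is also where nonnegative weights were used. Estimating its growth with $n$, and deciding whether large negative weights can evade the bound, would show how far the optimality of trees extends in large networks.

\end{document}
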